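# The Voronoi Neighbors and the Expurgated Distance Spectrum of Reed–Muller Codes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Upper bounds on the maximum-likelihood (ML) decoding error probability remain valid when a binary linear code is reduced to its Voronoi neighbors, that is, to its minimal codewords. We determine asymptotically how many codewords of a binary Reed–Muller code of length $N$ survive this expurgation. If the order is positive and the rate stays bounded below $\frac12$, the surviving fraction tends to one. The constant $\frac12$ is optimal. If the rate tends to $R\in[\frac12,1)$, the number of survivors is $2^{N(h(R)-1+R)+o(N)}$, where $h$ is the binary entropy function. For every limiting rate $R\in(0,1)$, expurgation leaves the exponent of the distance spectrum unchanged at normalized weights between $1-2^{R-1}$ and $\min(\frac12,1-R)$.

## 1 Introduction

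Over the AWGN channel, an ML decoder errs when the received vector leaves the Voronoi region of the transmitted codeword. Only the codewords that define facets of this region, its *neighbors*, need to enter an upper bound on the error probability. Twitto, Sason and Shamai [1, Section 4] used this fact to tighten bounds based on the distance spectrum. In a binary linear code of length $N$ and dimension $K$, no codeword of weight above $N-K+1$ is a neighbor of zero, and they call the removal of these codewords the *trivial* expurgation. To know whether more can be removed, one has to count the neighbors.

Agrell [2, 3] studied the fraction of codewords that are neighbors, the *neighbor ratio*, and identified a threshold at rate $\frac12$. Above this rate, the ratio tends to zero. Below it, the ratio tends to one for random linear codes, whose average expurgated spectrum was computed by Ashikhmin and Barg [4]. The second statement does not hold for all good codes. A direct sum of two capacity-achieving codes of the same length and rate achieves capacity, yet almost none of its codewords are neighbors.

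The neighbors are known for few explicit families (see [5]). For Reed–Muller (RM) codes, the available results cover order two [4], some short codes [6, 7], and codewords of weight within a small factor of the minimum distance [8]. We know of no asymptotic count at any positive rate.

We prove that RM codes have their threshold at rate $\frac12$. We also prove that if their rate tends to $R\in(0,1)$, then the set $\mathcal N$ of neighbors satisfies

$$\frac1N\log_2|\mathcal N|\;\longrightarrow\;\begin{cases}R,&R\le\frac12,\\ h(R)-(1-R),&R\ge\frac12.\end{cases}\tag{1}$$

The trivial expurgation therefore already attains the correct exponent at every such rate.

A nonzero codeword is a neighbor exactly when the erasure of its support leaves only two candidates for the transmitted word. RM codes achieve capacity under independent erasures [9], but here the erasure pattern is itself a codeword. The answer is also sensitive to small changes: no word of order $r-1$ is a neighbor in the code of order $r$, although the two rates differ by $o(1)$. Our main tool is a resampling argument. It shows that every codeword covered by a random codeword $f$ is nearly the restriction of $f$ to a set taken from a short list, fixed before $f$ is drawn. A comparison of highest-degree terms then forces this set to be almost empty or almost full.

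Section 2 collects preliminary material, and Section 3 develops the resampling argument. The neighbor ratio is treated in Section 4 and the expurgated spectrum in Section 5. Section 6 gives applications, and Section 7 concludes the paper.

## 2 Preliminaries

### 2.1 Voronoi Neighbors and Reed–Muller Codes

For a binary linear code $\mathcal D$ and a set $J$ of coordinates, let $\mathcal D(J)$ be the subcode supported in $J$. Let $\mathrm{rk}_{\mathcal D}(J)$ be the dimension of the projection of $\mathcal D$ onto $J$. Adding one coordinate to $J$ increases $\dim\mathcal D(J)$ by at most one. If $\mathcal D$ is transitive and has rate $\rho$, averaging over the images of an information set gives

$$\mathrm{rk}_{\mathcal D}(J)\ge\rho|J|.\tag{2}$$

We write $g\preceq f$, and say that $f$ *covers* $g$, if $\operatorname{supp}g\subseteq\operatorname{supp}f$. Put $\mathcal D(f)=\mathcal D(\operatorname{supp}f)$. A codeword $f$ is a neighbor if and only if $\dim\mathcal D(f)=1$ [3]. Every codeword is a sum of neighbors with disjoint supports. We denote by $A_l$ and $L_l$ the numbers of codewords and of neighbors of weight $l$.

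The code $\mathrm{RM}(r,m)$ consists of the functions $\mathbb F_2^m\to\mathbb F_2$ of degree at most $r$. It has length $N=2^m$, minimum distance $2^{m-r}$ and dual $\mathrm{RM}(m-r-1,m)$, and it is affine invariant. Its rate $R(r,m)$ is the probability that a $\mathrm{Bin}(m,\frac12)$ variable is at most $r$. Thus $R(r,m)\to R\in(0,1)$ means that

$$r=\tfrac12(m+\gamma\sqrt m)+o(\sqrt m),\qquad\Phi(\gamma)=R,\tag{3}$$

where $\Phi$ is the standard normal distribution function.

Throughout, $m$ is large. The letter $c$ denotes positive constants that may change from line to line and depend only on the fixed parameters. An event has *overwhelming probability* if its complement has probability $O(m^{-k})$ for every $k$. We put

$$s=m^{-3/4},\qquad\delta=m^{-3/5}.$$

### 2.2 Independent Erasures

Let $E_p$ contain each coordinate independently with probability $p$, and let $\varphi(p)$ be the probability of an increasing event. Talagrand [10] proved that $\varphi'\ge c\,\varphi(1-\varphi)\ln(1/I)$, where $I$ is the largest probability that a given coordinate is pivotal. Suppose that the event is invariant under a group whose orbits all have size at least $2^{m/2}$. Russo's formula gives $\varphi'\ge2^{m/2}I$. Distinguishing whether $I\le2^{-m/4}$, we get

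$$\varphi'\ge cm\,\varphi(1-\varphi).\tag{4}$$

The next two lemmas follow the method of [9]; see also [11].

**Lemma 1.** Fix $\zeta>0$. If $R(r,m)+p\le1-\zeta$, then $\mathrm{RM}(r,m)(E_p)\ne\{0\}$ with probability at most $2^{-cm}$.

*Proof.* RM codes with a limiting rate in $(0,1)$ achieve the capacity of the erasure channel under block decoding [9]. By monotonicity in $r$ and $p$, the probability at $p+\zeta/2$ is therefore at most $\frac12$, uniformly for large $m$. Now integrate (4). □

**Lemma 2.** Let $\mathcal D$ be a transitive code of length $n$ and rate $\rho$. Suppose that all the other orbits of the stabilizer of a coordinate have size at least $2^{m/2}$. Put $p_\pm=1-\rho\pm s$, and let $E=E_p$, where $0\le p_-<p_+\le p\le1$. There is a function $\eta(E)\ge0$ with $\mathbb E\eta\le ne^{-cm^{1/4}}$ such that, for all $J\subseteq E$,

$$\mathrm{rk}_{\mathcal D(E)}(J)\ge\Big(1-\frac{p_+}p\Big)|J|-\eta,\qquad\dim\mathcal D(J)\le\Big(1-\frac{p_-}p\Big)|J|+\eta.\tag{5}$$

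*Proof.* Let $\varphi(u)$ be the probability that a fixed coordinate $x$ belongs to the support of a word of $\mathcal D(E_u\cup\{x\})$. The derivative of $\mathbb E\dim\mathcal D(E_u)$ is $n\varphi(u)$, so $\int_0^1\varphi=\rho$. Let $\varphi(u_0)=\frac12$. By (4), $\varphi(u)$ differs from the unit step at $u_0$ by at most $e^{-cm|u-u_0|}$. Hence $u_0=1-\rho+O(1/m)$.

Obtain $E_\pm$ by keeping each point of $E$ with probability $p_\pm/p$. Integrating $\varphi$ over $[0,p_-]$ and $[p_+,1]$ shows that the nonnegative variables

$$\kappa_-=\dim\mathcal D(E_-),\qquad\kappa_+=\dim\mathcal D(E_+)-|E_+|+(1-\rho)n$$

have expectations at most $ne^{-cm^{1/4}}$. Now

$$\mathrm{rk}_{\mathcal D(E)}(E\setminus E_+)=\dim\mathcal D(E)-\dim\mathcal D(E_+)\ge|E\setminus E_+|-\kappa_+.$$

Consequently $\mathrm{rk}_{\mathcal D(E)}(J)\ge|J\setminus E_+|-\kappa_+$. Also, $\dim\mathcal D(J)\le|J\setminus E_-|+\kappa_-$. Take expectations given $E$, and set $\eta=\mathbb E[\kappa_-+\kappa_+\mid E]$. □

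## 3 The Codewords Covered by a Random Codeword

In this section $\mathcal C=\mathrm{RM}(r,m)$ has rate tending to $R\in(0,1)$. We fix $\varepsilon_0$ with

$$1-R<\varepsilon_0<2(1-R),\qquad\varepsilon_0\le1.\tag{6}$$

For a sequence $\varepsilon\to\varepsilon_0$, draw $E=E_\varepsilon$ and then draw $f$ uniformly from $\mathcal C(E)$. The choice $\varepsilon=1$ gives a uniform codeword, and it is allowed exactly when $R<\frac12$. Let $t$ be the smallest even integer that is at least $m^{2/3}$.

### 3.1 A Bound on Their Number

**Lemma 3.** We have $\mathbb E|\mathrm{wt}(f)-\varepsilon N/2|=o(N)$. Moreover, for every $Q=Q_0\times\mathbb F_2^{m-t}$ with $Q_0\subseteq\mathbb F_2^t$,

$$\mathbb E\dim\{g|_Q:\ g\in\mathcal C,\ g|_Q\preceq f|_Q\}\le Ne^{-cm^{1/3}}.\tag{7}$$

*Proof.* Fix a fiber $V=\{z\}\times\mathbb F_2^{m-t}$. Given $E$, the word $f|_V$ is uniform on a subspace of $\mathbb F_2^{E\cap V}$, of codimension $b$ say. Each parity check of this subspace comes from a dual codeword that vanishes on $E\setminus V$. Hence $b\le\dim\mathcal C^\perp(E^c\cup V)$.

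The complement of $V$ is a union of $t$ hyperplanes. Since $\varepsilon_0>1-R$, Lemma 1 shows that, except with probability $t2^{-cm}$, every word of $\mathcal C^\perp(E^c\cup V)$ vanishes on all of them. By (3) and Hoeffding's inequality,

$$\dim\mathcal C^\perp(V)=|V|\,(1-R(r,m-t))\le|V|e^{-cm^{1/3}}.$$

As $t=o(m)$, it follows that $\mathbb Eb\le|V|e^{-cm^{1/3}}$.

Redrawing the $b$ coordinates outside an information set turns $f|_V$ into a uniform word on $E\cap V$. The support of that word is distributed as $E_{\varepsilon/2}$ on $V$. This proves the first assertion.

Since $\varepsilon_0/2<1-R$, there is a constant $a>0$ such that $R(r-d,m-t)+\varepsilon/2$ stays bounded below $1$ for all $d\ge t/2-a\sqrt m$. For these $d$, the same coupling and Lemma 1 give

$$\mathbb E\dim\mathrm{RM}(r-d,m-t)(f|_V)\le|V|e^{-cm^{1/3}}.\tag{8}$$

Choose nested sets $\emptyset=I_{-1}\subseteq I_0\subseteq\dots\subseteq I_t=Q_0$, where $I_d$ is an information set of $\mathrm{RM}(d,t)|_{Q_0}$. Suppose that $g(z,y)\in\mathcal C$ vanishes on the fibers over $I_{d-1}$. The coefficient of any monomial in $y$ of degree above $r-d$ is a polynomial in $z$ of degree at most $d-1$. It vanishes on $I_{d-1}$, and hence on $Q_0$. Thus $g(z,\cdot)$ has degree at most $r-d$ for every $z\in Q_0$.

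Revealing the fibers in order, we bound the dimension in (7) by

$$\sum_d\ \sum_{z\in I_d\setminus I_{d-1}}\dim\mathrm{RM}(r-d,m-t)\big(f(z,\cdot)\big).$$

Since $|I_d|\le\dim\mathrm{RM}(d,t)$, at most $2^te^{-2a^2m/t}$ terms have $d<t/2-a\sqrt m$. Bound these terms by $|V|$ and the others by (8). □

### 3.2 Short Descriptions

We will resample $f$ on a set that is much larger than the bound (7), but that supports only a low-rate subcode of $\mathcal C(E)$. Let $S\subseteq\mathbb F_2^t$ consist of the vectors of weight $t/2$, and put

$$T=S^M\times\mathbb F_2^{m-Mt},\qquad\rho=\frac{\dim\mathcal C(T)}{|T|}.$$

**Lemma 4.** One can choose $M=O(m^{1/6}\sqrt{\ln m})$ and $\varepsilon\to\varepsilon_0$, with $\varepsilon=1$ if $\varepsilon_0=1$, such that

$$2s\le\varepsilon-(1-\rho)\le m^{-2/3}.\tag{9}$$

For this choice $|T|\ge Ne^{-m^{1/5}}$, and Lemma 2 applies with $p=\varepsilon$ to $\mathcal C(T)$, regarded as a code on $T$.

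*Proof.* Over any field, the polynomials of degree at most $i\le t/2$ span a space of dimension $\binom ti$ on $S$ [12]. Choose a basis of the functions supported on $S$ whose highest-degree parts are linearly independent. Let $t/2+\xi$ be the degree of a random basis element. By duality,

$$\Pr(\xi\ge j)=\binom t{t/2-j}\Big/\binom t{t/2}\le e^{-j^2/t},\qquad j\ge0.$$

Thus $\xi/\sqrt t$ is uniformly sub-Gaussian, and $\mu=\mathbb E\xi=\Theta(\sqrt t)$.

Multiply one basis element from each of the $M$ blocks by a monomial in the remaining variables. These products form a basis of the functions supported on $T$, again with independent highest-degree parts. Therefore

$$\rho=\Pr\Big(B-\frac{m-Mt}2\le r-\frac m2-\sum_{i=1}^M\xi_i\Big),$$

where $B\sim\mathrm{Bin}(m-Mt,\frac12)$ and the copies $\xi_i$ of $\xi$ are all independent.

Take $M=\lceil x\sqrt m/(2\mu)\rceil$, where $c\le x=O(\sqrt{\ln m})$. Then $\sum\xi_i=x\sqrt m/2+o(\sqrt m)$, except with probability $e^{-c\sqrt M}$.

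- If $\varepsilon_0<1$, choose the constant $x>0$ so that $\Phi(\gamma-x)=1-\varepsilon_0$. Then $\rho\to1-\varepsilon_0$, and we set $\varepsilon=1-\rho+2s$.
- If $\varepsilon_0=1$, choose $x=\sqrt{1.4\ln m}$. Binomial moderate deviations give $\rho=m^{-0.7+o(1)}$.

In both cases (9) holds, and $|T|/N\ge t^{-M}\ge e^{-m^{1/5}}$.

The code $\mathcal C(T)$ is invariant under permutations of the variables within each block. It is also invariant under the invertible affine maps $(z,y)\mapsto(z,Py+P'z+w)$. It is therefore transitive, and the other orbits of a point stabilizer have size at least $2^{m-Mt}-1$. □

From now on, $\varepsilon$ is the value given by Lemma 4.

**Theorem 1 (Structure of Covered Codewords).** Under the assumptions of this section, there is a list $\mathcal L(E)$, depending only on $E$, of at most $2^{\delta N}$ pairs $(X,Z)$ of subsets of $E$ with $|Z|\le\delta N$, which has the following property. With overwhelming probability, for every $g\in\mathcal C(f)$ there is $(X,Z)\in\mathcal L(E)$ such that

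$$g=1_Xf\quad\text{outside }Z.\tag{10}$$

We say that such a pair *describes* $g$.

*Proof.* Let $g=g(E,f)$ be any selection of a word of $\mathcal C(f)$. We construct a list that does not depend on the selection and that describes $g$ with overwhelming probability. The theorem follows by selecting an undescribed word whenever one exists.

Put $U=\mathcal C(E\cap T)$ and $\Xi=(E,f|_{T^c},g|_{T^c})$. Given $E$ and $f|_{T^c}$, the word $f$ is uniform on a coset of $U$. The set $T^c$ is a union of $M$ sets of the form treated in Lemma 3. Hence $H(g|_{T^c}\mid E,f|_{T^c})\le MNe^{-cm^{1/3}}$, and

$$H(f\mid\Xi)\ge\mathbb E\dim U-Ne^{-cm^{1/3}}.$$

Let $J$ be the set of $x\in E\cap T$ for which $\Pr(f(x)=1\mid\Xi)\notin[\frac14,\frac34]$. Some information set of $U$ contains $\mathrm{rk}_U(J)$ points of $J$. Since $h(\frac14)<\frac56$, the entropy of $f$ given a value of $\Xi$ is at most $\dim U-\mathrm{rk}_U(J)/6$. Therefore $\mathbb E\,\mathrm{rk}_U(J)\le Ne^{-cm^{1/3}}$. By (5) and (9), $\mathrm{rk}_U(J)\ge s|J|-\eta$. The lower bound on $|T|$ now gives

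$$\mathbb E|J|\le|T|e^{-cm^{1/4}}.\tag{11}$$

Draw $k=\lceil\ln^2m\rceil$ further copies $(f_i,g_i)$ of $(f,g)$, conditionally independently given $\Xi$. Record the differences

$$(u_i,w_i)=(f+f_i,\ g+g_i)\in U^2.$$

At every point $x$ with $u_i(x)=1$, we have

$$g(x)=w_i(x)f(x).\tag{12}$$

Indeed, if $f(x)=0$ then $g(x)=0$. If $f(x)=1$ then $f_i(x)=0$, so $g_i(x)=0$ and $w_i(x)=g(x)$. Given $\Xi$, a point of $(E\cap T)\setminus J$ is missed by all the $u_i$ with probability at most $(3/4)^k$.

Fix $\lceil(N/|T|)\ln m\rceil$ translates $T_j$ of $T$ that cover all but $N/m$ points; random translates do so on average. Carry out the same procedure for each translate. Let $X$ be the set of points where $u(x)=w(x)=1$ for some recorded pair $(u,w)$. Let $Z$ be the set of points of $E$ missed by every recorded $u$. Then (12) gives (10). By (11) and Markov's inequality, $|Z|\le\delta N$ with overwhelming probability.

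Given $E$, the binary logarithm of the number of possible records is $2k\sum_j\dim\mathcal C(E\cap T_j)$. By (5) and (9), this is $O(Nm^{-2/3}\ln^3m)$ with overwhelming probability. Whenever it is at most $\delta N$, let $\mathcal L(E)$ consist of all pairs $(X,Z)$ that arise from these records and have $|Z|\le\delta N$. Otherwise let $\mathcal L(E)$ be empty. □

### 3.3 Comparison of Two Parallel Fibers

Let $\mathcal C^-=\mathrm{RM}(r-1,m)$. The restrictions of a polynomial of degree at most $r$ to two parallel $m$-dimensional fibers differ by a word of $\mathcal C^-$. We therefore consider

$$\mathcal P=\{(f,f')\in\mathcal C(E)\times\mathcal C(E'):\ f+f'\in\mathcal C^-\}.$$

**Lemma 5.** Let $E,E'$ be arbitrarily coupled copies of $E_\varepsilon$, and given them, let $(f,f')$ be uniform on $\mathcal P$. With overwhelming probability, the following statements hold for all $(g,g')\in\mathcal P$ and all descriptions $(X,Z)\in\mathcal L(E)$ of $g$ and $(X',Z')\in\mathcal L(E')$ of $g'$.

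(a) $\big||X|-|X'|\big|=O(m^{-1/10}N)$.

(b) Fix $v$, and suppose that $F=E\cap(E'+v)$ is distributed as $E_p$, where $p\ge1-R+\zeta$ for a constant $\zeta>0$. Then $|F\cap(X\triangle(X'+v))|=O(m^{-1/10}N)$.

The estimates are uniform in $v$.

*Proof.* Fix $E,E'$ and one pair from each list. Consider the subspace

$$\mathcal G=\{(f,f')\in\mathcal P:\ (1_Xf,1_{X'}f')\in\mathcal P\}.$$

The words $(f,f')$ for which the two pairs describe some $(g,g')\in\mathcal P$ form a subspace of dimension at most $\dim\mathcal G+|Z|+|Z'|$. If $\mathcal G$ has codimension above $5\delta N$, this subspace has probability at most $2^{-3\delta N}$. By a union bound over both lists, we may assume that $\mathcal G$ has codimension at most $5\delta N$.

For a set $Y$, let $\tau(Y)$ be the image of $\mathcal C(Y)$ in $\mathcal C/\mathcal C^-$. This quotient has dimension $\Delta=\binom mr\ge cN/\sqrt m$. Translations act trivially on it, so $\tau(Y+v)=\tau(Y)$.

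The words of $\mathcal P$ that lie in $\mathcal C(E\setminus X)\times\mathcal C(X')$ map onto $\tau(E\setminus X)\cap\tau(X')$. Those that also lie in $\mathcal G$ satisfy $(0,f')\in\mathcal P$, so they map to zero. Hence

$$\dim\big(\tau(E\setminus X)\cap\tau(X')\big)\le5\delta N.\tag{13}$$

Say that $Y\subseteq W$ *splits* $W$ if $1_Yu\in\mathcal C$ for all $u$ in a subspace of $\mathcal C(W)$ of codimension $O(\delta N)$. In that case $\dim\mathcal C(Y)\ge\mathrm{rk}_{\mathcal C(W)}(Y)-O(\delta N)$. Let $W$ be one of $E,E',F$, and let $p_W$ be its density parameter. Apply the first inequality of (5) to $\mathcal C$ and the second to $\mathcal C^-$. With overwhelming probability, every $Y$ that splits $W$ satisfies

$$\dim\tau(Y)=\dim\mathcal C(Y)-\dim\mathcal C^-(Y)\ge\frac{\Delta|Y|}{p_WN}-O(\delta N).\tag{14}$$

By Lemma 1 for the dual of $\mathcal C^-$, we may assume that each of $E,E'$ supports a word from every coset of $\mathcal C^-$. Then $\mathcal P$ projects onto both $\mathcal C(E)$ and $\mathcal C(E')$. It follows that $X$ and $E\setminus X$ split $E$, and that $X'$ and $E'\setminus X'$ split $E'$.

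By (13), $\dim\tau(E\setminus X)+\dim\tau(X')\le\Delta+5\delta N$. Now (14) gives

$$|E|-|X|+|X'|\le\varepsilon N+O(\delta\sqrt m\,N).$$

With overwhelming probability $|E|=\varepsilon N+O(\delta N)$. Together with the symmetric inequality, this proves (a).

For (b), take $Y=(E\setminus X)\cap(X'+v)$. Multiplying by the two indicators in succession shows that $Y$ splits $F$. Since $\tau(Y)$ lies in the intersection in (13), inequality (14) gives $|Y|=O(\delta\sqrt m\,N)$. The other half of the symmetric difference is bounded in the same way. □

## 4 The Neighbor Ratio

Section 3 will exclude covered codewords that are far from both $0$ and $f$. To exclude the others, we restrict $f$ to two hyperplanes. This device and its strengthening by hypercontractivity come from the work of Reeves and Pfister [13, 14] and of Abbe and Sandon [15] on independent noise. Here we apply it to a random polynomial. Let $e_1$ be the first unit vector.

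**Lemma 6.** There is an absolute constant $b_0$ with the following property. Let $\mathcal B\subseteq\mathrm{RM}(r,m)$ be invariant under the invertible linear maps that fix $e_1$. Suppose that its density is $\beta\le e^{-b}$, where $b_0\le b\le2^r$. Then the restrictions of a uniform word of $\mathrm{RM}(r,m+1)$ to $\{x_m=0\}$ and $\{x_{m+1}=0\}$ both lie in $\mathcal B$ with probability at most $16\beta/b$.

*Proof.* The monomial coefficients are independent, so the two restrictions are independent given their common part. The probability in question is thus $\mathbb E[\Pr(\mathcal B\mid f|_W)^2]$, where $f$ is uniform in $\mathrm{RM}(r,m)$ and $W=\{x_m=0\}$. By invariance, we may replace $W$ by a random linear hyperplane containing $e_1$.

Expand $1_{\mathcal B}=\sum_\chi a_\chi\chi$ in the characters of $\mathrm{RM}(r,m)$. If a character is a function of $f|_V$ and also of $f|_{V'}$, for two subspaces $V,V'$, then it is a function of $f|_{V\cap V'}$. To see this, choose coordinates in which both are coordinate subspaces. Each $\chi$ therefore has a smallest such subspace $V(\chi)$ containing $e_1$. The probability equals

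$$\sum_\chi a_\chi^2\Pr\big(V(\chi)\subseteq W\big).$$

Let $d$ be the power of two in $(b/8,b/4]$. Since $\Pr(V(\chi)\subseteq W)\le2/|V(\chi)|$, the characters with $|V(\chi)|>d$ contribute at most $\beta/d$.

Let $\psi$ be the sum of the remaining terms $a_\chi\chi$. It is a polynomial of degree at most $d$ in the signs $(-1)^{f(x)}$. These signs are $4d$-wise independent, because $4d<2^{r+1}$. Bonami's inequality [16] gives $\|\psi\|_4\le3^{d/2}\|\psi\|_2$. Hence

$$\|\psi\|_2^2=\mathbb E[1_{\mathcal B}\psi]\le\beta^{3/4}3^{d/2}\|\psi\|_2.$$

The total is at most $\beta/d+3^d\beta^{3/2}$, which is at most $16\beta/b$ for large $b_0$. □

**Theorem 2 (Threshold of the Neighbor Ratio).** Let $m\to\infty$ and $r=r(m)\ge1$. If $\limsup R(r,m)<\frac12$, then the fraction of words of $\mathrm{RM}(r,m)$ that are neighbors tends to $1$. If $\liminf R(r,m)>\frac12$, it tends to $0$.

*Proof.* A uniform codeword $f$ has pairwise independent coordinates, so its weight is $N/2+o(N)$ with probability $1-o(1)$. The second assertion, due to Agrell [3], follows from the weight bound $N-K+1$. For the first assertion, we pass to a subsequence on which $R(r,m)\to R<\frac12$. Steps 1–3 treat the case $R>0$.

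*Step 1: covered words are close to $0$ or to $f$.* Take $\varepsilon=1$ in Section 3, so that $\mathcal P=\mathrm{RM}(r,m+1)$. By Theorem 1 and Lemma 5(b), the following holds with probability $1-o(1)$. Every $(g,g')\in\mathcal P$ covered by $(f,f')$ has descriptions with $|X\triangle(X'+v)|=o(N)$ for all but $o(N)$ vectors $v$. Put $\alpha=|X|/N$ and $\alpha'=|X'|/N$. Averaging over $v$ gives

$$\alpha(1-\alpha')+\alpha'(1-\alpha)=o(1).$$

So $\alpha$ and $\alpha'$ are both $o(1)$ or both $1-o(1)$. Shifting $m$ by one, we conclude that with probability $1-o(1)$,

$$\max_{g\in\mathcal C(f)}\mathrm{wt}(g)\,\mathrm{wt}(f+g)=o(N^2).\tag{15}$$

*Step 2: they are much closer.* Call an ordered pair of points $x,y\in\operatorname{supp}f$ *separated* if $g(x)\ne g(y)$ for some $g\in\mathcal C(f)$. Let $\beta_m$ be the probability that $(0,e_1)$ is a separated pair. By double transitivity, the expected number of separated pairs is $N(N-1)\beta_m$.

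A given $g$ separates $2\,\mathrm{wt}(g)\,\mathrm{wt}(f+g)$ pairs. A uniform $g\in\mathcal C(f)$ separates each separated pair with probability $\frac12$. Thus (15) implies $\beta_m=o(1)$.

Apply this with $m_0=m-2\lceil a\sqrt m\rceil$ variables, where $a>0$ is so small that $\lim R(r,m_0)<\frac12$. A separated pair remains separated after restriction to a hyperplane containing it, so Lemma 6 bounds $\beta_{j+1}$ in terms of $\beta_j$. Each of the first $\lceil a\sqrt m\rceil$ steps from $m_0$ at least halves $\beta_j$. We may then take $b=c\sqrt m$, and each remaining step multiplies $\beta_j$ by $O(m^{-1/2})$. Hence $\beta_m\le e^{-c\sqrt m\ln m}$.

By Markov's inequality, the maximum in (15) is at most $N^2\sqrt{\beta_m}$ with probability $1-o(1)$. Up to an event of probability $o(1)$, a word $f$ that is not a neighbor therefore covers a nonzero codeword of weight at most $2^{m-\ell_0}$, where $\ell_0=\lfloor c\sqrt m\ln m\rfloor$.

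*Step 3: no such light word is covered.* We count light words by the derivative method of Kaufman, Lovett and Porat [17]. Let $2^{m-\ell-1}<\mathrm{wt}(g)\le2^{m-\ell}$, where $\ell_0\le\ell\le r$, and put $j=\ell-2$. For independent uniform directions $v_1,\dots,v_j$, the derivative

$$\sum_{u\in\mathbb F_2^j}g(x+u_1v_1+\dots+u_jv_j)$$

equals $g(x)$ with probability at least $\frac34$, for each $x$. By Hoeffding's inequality and a union bound over $x$, the word $g$ is the pointwise majority of some $8m+1$ such derivatives.

Each derivative is zero or is a polynomial of degree at most $r-j$ on a quotient space of dimension $m-j$. The binary logarithm of the number of these words $g$ is thus at most

$$(8m+1)\big(m^2+2^{m-j}R(r-j,m-j)\big)=o(2^{m-\ell}),$$

uniformly in $\ell$. Here we used $r\le m/2$, which gives $R(r-j,m-j)\le e^{-j^2/(2m)}\le e^{-c\ln^2m}$ and $2^{m-\ell}\ge2^{m/2}$.

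By (2), each such $g$ is covered by $f$ with probability at most $2^{-c2^{m-\ell}}$. A union bound over $g$ and $\ell$ completes the case $R>0$.

*Step 4: the case $R=0$ with $r\to\infty$.* A neighbor in $\mathrm{RM}(r,m)$ has degree exactly $r$. Otherwise $x_if\in\{0,f\}$ for all $i$, so $f$ has weight one and degree $m$, a contradiction.

If both halves of $(f,f')\in\mathrm{RM}(r,m+1)$ are neighbors in $\mathrm{RM}(r,m)$, then $(f,0)$ and $(0,f')$ are not codewords, and so $(f,f')$ is a neighbor. A non-neighbor therefore restricts to non-neighbors on $\{x_m=i\}$ and $\{x_{m+1}=i'\}$, for some $i,i'\in\mathbb F_2$.

Let $\pi_m$ be the fraction of non-neighbors. By Lemma 6 and translation invariance, $\pi_{m+1}\le64\pi_m/b$ whenever $\pi_m\le e^{-b}$ and $b_0\le b\le2^r$. For $m_1=2r+\lceil\sqrt r\rceil$, the limiting rate lies in $(0,\frac12)$, so $\pi_{m_1}\to0$. Taking $b=\max(b_0,64)$ gives $\pi_m\le\pi_{m_1}$ for all $m\ge m_1$. Since $R=0$, eventually $m\ge m_1$.

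*Step 5: fixed $r$.* A nonzero non-neighbor of weight at most $0.6N$ covers a nonzero codeword $g$ of weight at most $0.3N$. The majority of $O(r)$ suitable first derivatives differs from $g$ at fewer than $2^{m-r-1}$ points, and so determines $g$. Hence there are $2^{O(m^{r-1})}$ such words. By (2), each is covered with probability at most $2^{-cm^r}$. A union bound finishes the proof. □

## 5 The Expurgated Distance Spectrum

**Theorem 3 (Exponent of the Expurgated Spectrum).** Let $R(r,m)\to R\in(0,1)$, and let $\frac{1-R}2\le\omega\le\min(\frac12,1-R)$. There are integers $l=\omega N+o(N)$ such that

$$L_l\ge2^{N(h(\omega)-1+R)-o(N)}.\tag{16}$$

If also $\omega\ge1-2^{R-1}$, then for these $l$ both $L_l$ and $A_l$ equal $2^{N(h(\omega)-1+R)+o(N)}$. The total number of neighbors satisfies (1).

*Proof.* By a diagonal argument, it suffices to prove (16) for $\omega$ in the interior of the interval. Then $\varepsilon_0=2\omega$ satisfies (6).

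In Steps 1–4, denote the given code by $\mathcal C^*=\mathrm{RM}(r,m^*)$, its length by $N^*$ and its dimension by $K^*$. Put $q=\lceil3\log_2m^*\rceil$ and $m=m^*-q$. The coordinates form $2^q$ fibers $\{z\}\times\mathbb F_2^m$ of size $N=2^m$. The fiber code $\mathcal C=\mathrm{RM}(r,m)$ also has limiting rate $R$. Take $\varepsilon$ from Lemma 4.

We give each fiber a set $E^z$ distributed as $E_\varepsilon$, and draw a codeword supported on their union. Independent sets may overlap too little for Lemma 5(b), so we correlate the sets on a vanishing fraction of the fibers.

*Step 1: the sets.* Put $k=m^2$. Fix $v_1,\dots,v_k\in\mathbb F_2^m$ over which every nontrivial character has an average of modulus at most $2m^{-1/2}$. Random vectors have this property with positive probability. Fix an integer $j$ with $\varepsilon_0(1-1/j)>1-R$, and give the points of $\mathbb F_2^m$ independent uniform labels in $\{1,\dots,j\}$.

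Two independent copies $Y,Y'$ of $E_\varepsilon$ can be joined by a chain of $j$ steps. Its $a$-th set agrees with $Y'$ on the labels up to $a$, and with $Y$ elsewhere. Every set in the chain is distributed as $E_\varepsilon$ and contains $Y\cap Y'$. The intersection of two consecutive sets is distributed as $E_p$, with $p\ge\varepsilon(1-1/j)$.

Let $E,G_1,\dots,G_k$ be independent copies of $E_\varepsilon$. Assign $E$ to one fiber, called the root. For each $i$, form a chain from $E$ to $G_i$ and continue it from $G_i$ to $E+v_i$. Assign each set after the first to a fiber of its own. This uses $2jk+1=o(2^q)$ fibers. The remaining fibers, called *free*, receive independent copies of $E_\varepsilon$.

With probability $1-o(1)$, every $X\subseteq E$ satisfies

$$\frac1k\sum_{i=1}^k\big|X\cap((E\setminus X)+v_i)\cap G_i\big|\ge\frac{\varepsilon|X|\,|E\setminus X|}N-3m^{-1/2}N.\tag{17}$$

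Without the sets $G_i$, Fourier expansion bounds the average below by $|X||E\setminus X|/N-2m^{-1/2}N$. The sets $G_i$ retain each of the at most $kN$ counted points independently with probability $\varepsilon$. A downward deviation of $m^{-1/2}kN$ has probability at most $e^{-2mN}$, which allows a union bound over $X$.

*Step 2: the codeword.* Let $E^*=\bigcup_z\{z\}\times E^z$, and draw $f$ uniformly from $\mathcal C^*(E^*)$. By Lemma 1 for the dual code, with overwhelming probability each $E^z$ supports a word from every coset of $\mathrm{RM}(r-q,m)$.

On this event, for any $z\ne z'$, the pair $(f(z,\cdot),f(z',\cdot))$ is uniform on the space $\mathcal P$ associated with $E^z,E^{z'}$. It suffices to check that the restriction map is onto. Given $(u,u')\in\mathcal P$, take an affine function $\lambda$ on $\mathbb F_2^q$ with $\lambda(z)=0$ and $\lambda(z')=1$. Then $u+\lambda\cdot(u+u')\in\mathcal C^*$. On each other fiber, add a word of $\mathrm{RM}(r-q,m)$ that moves the support into the assigned set. The result stays in $\mathcal C^*$, because the indicator of a fiber has degree $q$.

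On the same event, each $f(z,\cdot)$ is uniform on $\mathcal C(E^z)$. The number of fibers is polynomial in $m$. So with probability $1-o(1)$, Theorem 1 holds on all fibers and Lemma 5 holds for all the comparisons made below. By Lemma 3, we may also assume that $\mathrm{wt}(f)=\omega N^*+o(N^*)$.

*Step 3: $f$ is close to a neighbor.* Let $g\in\mathcal C^*(f)$, and choose a description of $g$ on each fiber. Let $X$ be the first set of the description at the root, and let $X_i$ be the corresponding set at the end of the $i$-th chain.

Apply Lemma 5(b) with shift zero along this chain. It shows that $X$ and $X_i$ agree on $E\cap G_i\cap(E+v_i)$, up to $o(N)$ points. Apply it also to the two ends of the chain, with shift $v_i$. The intersection $F$ is then $E$, and we get $|X\triangle(X_i+v_i)|=o(N)$.

Thus each term on the left of (17) is $o(N)$, uniformly in $i$. Hence $|X|=o(N)$ or $|E\setminus X|=o(N)$. With probability $1-o(1)$, all the sets $E^z$ have size $\varepsilon N+o(N)$, so Lemma 5(a) extends the same alternative to every fiber. There is therefore a sequence $\kappa\to0$ such that, with probability $1-o(1)$, every $g\in\mathcal C^*(f)$ is within distance $\kappa N^*$ of $0$ or of $f$.

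Write $f$ as a sum of neighbors with disjoint supports. If all of them had weight at most $\kappa N^*$, some partial sum would have weight in $(\kappa N^*,2\kappa N^*]$, which is impossible. So one of these neighbors is within distance $\kappa N^*$ of $f$.

*Step 4: counting.* We have $\dim\mathcal C^*(E^*)\ge|E^*|-(N^*-K^*)$. Let the free fibers contain $n=N^*-o(N^*)$ points, and let a fixed codeword $u$ have weight $w$ on them. Then

$$\Pr(f=u)\le2^{N^*-K^*}\,\mathbb E\big[1_{\{\operatorname{supp}u\subseteq E^*\}}2^{-|E^*|}\big]\le2^{N^*-K^*}\Big(\frac\varepsilon2\Big)^w\Big(1-\frac\varepsilon2\Big)^{n-w}.$$

For $\mathrm{wt}(u)=\omega N^*+o(N^*)$, the right-hand side is $2^{-N^*(h(\omega)-1+R)+o(N^*)}$. Hence at least $2^{N^*(h(\omega)-1+R)-o(N^*)}$ words of such weight lie within distance $\kappa N^*$ of a neighbor. A ball of this radius contains $2^{o(N^*)}$ words, and there are at most $N^*$ possible weights. This proves (16).

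*Step 5: the upper bound.* We return to the original notation. Samorodnitsky's inequality [18, 19] states that for every binary linear code and $0\le\theta\le1$,

$$\log_2\sum_lA_l\theta^l\le\mathbb E\dim\mathcal C(E_p),\qquad p=\log_2(1+\theta).$$

Take $\theta=\omega/(1-\omega)$. If $\omega\ge1-2^{R-1}$ then $p\ge1-R$. By Lemma 1, the right-hand side is at most $(p-1+R)N+o(N)$. So at most $2^{N(h(\omega)-1+R)+o(N)}$ codewords have weight up to $\omega N+o(N)$. This matches (16).

Finally, take $\omega=\min(\frac12,1-R)$, which exceeds $1-2^{R-1}$. Then (1) follows, using $|\mathcal N|\le2^K$ when $R\le\frac12$ and the weight bound $N-K+1$ when $R\ge\frac12$. □

*Discussion:* The exponent in (16) is that of the binomial spectrum. On the interval from $1-2^{R-1}$ to $\min(\frac12,1-R)$, RM codes thus have the same expurgated exponent as the random linear ensemble [4].

## 6 Applications

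### 6.1 Expurgated Bounds on the Error Probability

Consider a memoryless binary-input output-symmetric channel with Bhattacharyya parameter $z$. Let the limiting rate $R<1$ of a sequence of RM codes exceed the cutoff rate $1-\log_2(1+z)$. Put $\theta=2^{1-R}-1$, so that $\theta<z$, and let $\omega=\theta/(1+\theta)$. Theorem 3 gives

$$\sum_lL_lz^l\ge(z/\theta)^{\omega N}2^{-o(N)}.$$

The union–Bhattacharyya bound therefore grows exponentially above the cutoff rate, even after complete expurgation.

In [1], expurgation is confined to the block error probability. The neighbors also suffice for the Gallager-type bound on the bit error probability. Suppose that zero is sent, and write the ML decision as a sum $\hat u=u_1+\dots+u_k$ of neighbors with disjoint supports. Each $u_i$ is at least as likely as zero, since otherwise $\hat u+u_i$ would be more likely than $\hat u$. For a linear encoder, the information weight $w(\cdot)$ is subadditive. Hence, for $\lambda>0$ and $0<\rho\le1$,

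$$\frac{w(\hat u)}K\le\Bigg(\sum_{u\in\mathcal N}\frac{w(u)}K\Big(\frac{p(\mathbf y|u)}{p(\mathbf y|0)}\Big)^\lambda\Bigg)^\rho.$$

Averaging over the channel output $\mathbf y$ gives [1, Lemma 1] with the sum restricted to neighbors, for every binary linear code.

### 6.2 Zero Sets and Algebraic Immunity

Let $r\ge1$ and $r\le m/2-a\sqrt m$ for a fixed $a>0$. Let $f$ be a uniformly random Boolean function of degree at most $r$. By Theorem 2, with probability tending to one, $f$ is the only nonzero function of degree at most $r$ that vanishes on the zero set of $f$. The same holds for $1+f$.

The algebraic immunity of $f$ is the least degree of a nonzero $g$ with $gf=0$ or $g(1+f)=0$. Since neighbors have degree exactly $r$, it equals its largest possible value $r$ with probability tending to one. The link between erasure decoding and algebraic immunity was used by Didier [20] for random Boolean functions with no degree constraint.

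## 7 Conclusions

The neighbor ratio of Reed–Muller codes passes from one to zero at rate $\frac12$. At every limiting rate in $(0,1)$, the number of facets of the Voronoi region has the exponent (1). The results are asymptotic, and the proofs give no useful estimates at practical lengths. They do not determine the neighbor ratio when the rate tends to $\frac12$, or the exponent of the expurgated spectrum at all weights. The argument uses the nesting of RM codes, and it leaves the corresponding questions for BCH codes open.
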